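# AN OBSTRUCTION TO EXPLICIT CONVEX DUALITY IN SEMI-INFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## Abstract

The Apex dual of Duffin, Karney and Prisman is explicit but need not be convex. In this paper, we show that for some semi-infinite programs these two qualities cannot be combined. We consider gap-free duals in which the right-hand side enters only through a linear term of the objective. For a convex quadratic program in 28 variables, with linear constraints indexed by a square, no such dual has a convex feasible set given by finitely many polynomial inequalities. This holds for all degrees and any number of auxiliary variables, even if exponential and power cone constraints are also allowed. It holds for real analytic inequalities too, if the dual optimum is always attained.

The underlying theorem is that a truncated moment set of even degree is, up to closure, a projection of a convex set given by polynomial inequalities only in Hilbert's cases. Scheiderer had proved this for linear matrix inequalities. We also obtain larger counterexamples when each constraint may contain a fixed number of square roots.

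## 1. Introduction

In this paper, we ask whether a convex program must have a dual which is both explicit and convex. Duffin, Karney and Prisman [8] argued that a dual is useful for computing lower bounds only if its functions are explicit and its equality constraints are linear. They met these requirements with the Apex dual, whose constraints say that certain cofactors are positive. The duals of linear and geometric programming, which were their models, have a further advantage. They have all three of the following properties:

a) There is no duality gap.

b) The constraints are explicit, and the equalities among them are linear.

c) The feasible set is convex.

The Apex construction gives up (c). The Lagrangian dual keeps (c) but in general gives up (b). Conjugate functions restore (b) for many structured programs [16], [18]. In general, one may hope to restore it by adding variables, since a complicated convex set is often the projection of a simple one.

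The best studied form of this hope is the conjecture of Helton and Nie [10] that every convex semialgebraic set is a projection of the solution set of a linear matrix inequality. Scheiderer [19] disproved it, and further counterexamples appear in [3], [9]. These proofs rest on the link between matrix inequalities and sums of squares, so they leave other explicit constraints open. Other constraints can do more: according to the recent preprint [12], some hyperbolicity cones, which are convex sets given by polynomial inequalities, have no semidefinite representation.

We show that Scheiderer's moment sets cannot be represented by any system of polynomial inequalities with a convex solution set. The individual inequalities need not be convex, and their number and degrees are arbitrary. We know of no earlier example of a convex semialgebraic set which is not the projection of a convex basic semialgebraic set.

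The proof rests on a principle which makes no reference to the form of the constraints. Suppose that a family of convex sets is closed under affine preimages and limits. If its tame members represent all moment sets with the help of auxiliary variables, then the family already contains every compact convex semialgebraic set with nonempty interior (Corollary 3.5).

In the next section, we make "explicit" precise and introduce the primal program, together with a dual of Apex type. In Section 3, we prove the above principle, while in Section 4 we find sets which have no explicit description in their own variables. Section 5 contains the duality results. We close with remarks on their scope.

## 2. The program and its duals

Let $n\geq1$, let $d\geq 2$ be even, and let
$$v(u)=(u^\alpha)_{1\leq|\alpha|\leq d}\in R^D,\qquad u\in R^n,\qquad D=\binom{n+d}{n}-1 .$$
Let $K=K(n,d)$ be the convex hull of $v([0,1]^n)$, and let $M=M(n,d)$ be the closed convex hull of $v(R^n)$. Both *moment sets* have nonempty interior.

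We identify $m\in R^D$ with the linear functional on polynomials of degree at most $d$ for which $m(1)=1$ and $m(u^\alpha)=m_\alpha$. The affine functions on $R^D$ are then the maps $m\mapsto m(p)$. By separation,
$$\begin{aligned} m\in M&\iff m(p)\geq0\text{ for every nonnegative }p,\\ m\in\operatorname{int}M&\iff m(p)>0\text{ for every nonzero nonnegative }p.\end{aligned}\tag{2.1}$$

For $b\in R^D$, we consider the program which seeks
$$MP(b)=\min\ r+\tfrac12\|x\|^2\tag{P}$$
subject to
$$r+x\cdot v(u)\geq b\cdot v(u)\quad\text{for all }u\in[0,1]^n .$$
In other words, (P) seeks the cheapest polynomial which lies above a given one on the cube. For $(n,d)=(2,6)$ it has 28 variables.

Every feasible $(r,x)$ and every $\lambda\in K$ satisfy $r+\frac12\|x\|^2\geq b\cdot\lambda-\frac12\|\lambda\|^2$. Equality holds when $x=\lambda$ is the point of $K$ nearest to $b$ and $r=(b-x)\cdot x$. Thus
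$$MP(b)=\max_{\lambda\in K}\ \big(b\cdot\lambda-\tfrac12\|\lambda\|^2\big).\tag{2.2}$$

By a *dual* of (P) we mean a program which seeks
$$MD(b)=\sup_{z\in F}\ \big(b\cdot\lambda(z)+\Psi(z)\big).\tag{D}$$
Here $F\subseteq R^N$, the map $\lambda$ is affine, $\Psi$ is any real function on $F$, and none of these depends on $b$. This is how right-hand sides enter the duals of linear and conic programming. The dual is *exact* if $MD(b)=MP(b)$ for every $b$.

Formula (2.2) is an exact dual with a convex feasible set. The construction of [8] suggests another, whose constraints are explicit.

EXAMPLE 1. Let $z=(\lambda,u_0,\ldots,u_D)$ and $\Psi(z)=-\frac12\|\lambda\|^2$. Require that each $u_i\in[0,1]^n$, and that the cofactors $w_0,\ldots,w_D$ of the first row of
$$\begin{pmatrix}1&\cdots&1\\ v(u_0)-\lambda&\cdots&v(u_D)-\lambda\end{pmatrix}$$
be positive. Since $\sum w_i(v(u_i)-\lambda)=0$, every feasible $\lambda$ lies in $K$.

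Conversely, the interiors of the simplices with vertices $v(u_0),\ldots,v(u_D)$ have dense union in $K$. Each of their points is feasible once the vertices are suitably ordered. Hence this dual is exact.

We shall show that no reformulation makes such a dual convex. To include the constraints of geometric programming, we call a set *definable* if it is definable in the o-minimal structure $R_{\mathrm{an,exp}}$ [7]. This covers sets described by polynomials, exponentials, logarithms, and analytic functions restricted to closed balls inside their domains. We need only the following facts [6].

- Boolean combinations, projections and closures of definable sets are definable.
- A definable set of positive measure contains a ball.
- A definable surjection has a definable right inverse.
- For each finite $j$, a definable map on a ball is of class $C^j$ on some smaller ball.

Let $k\geq1$. A *$k$-system* on $R^N$ is a finite list of constraints, each of one of the following types.

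(I) The truth of the constraint depends only on the signs ($+$, $0$ or $-$) of $k$ polynomials in $z$.

(II) The constraint reads $A(z)\in E$, where $A$ is affine and $E\subseteq R^{k+2}$ is convex and definable.

Different constraints may use different polynomials. There is no bound on $N$, on the degrees, or on the number of constraints. In an *analytic $k$-system*, the polynomials are replaced by real analytic functions on an open set $\Omega$, and the solutions are sought in $\Omega$.

EXAMPLE 2. Any finite list of polynomial or rational equations and inequalities, strict or not, is a 1-system. So is a linear matrix inequality of any size, by means of its principal minors. So is membership in a hyperbolicity cone [13]. The constraints $e^x\leq y$, $x\log(x/y)\leq z$ and $|z|\leq x^\theta y^{1-\theta}$, where $0<\theta<1$, are of type (II) with $k=1$. Thus 1-systems also cover geometric programs and their duals, after variables are added.

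EXAMPLE 3. Let $h$ be formed by rational operations and at most $j$ square roots. An absolute value, or the maximum of two expressions, counts as one root. Clear denominators and reduce the powers of the roots. Then $h$ and each radicand become quotients of expressions which are affine in each root, and which have at most $2^j$ polynomial coefficients each.

Now eliminate the roots by Tarski's theorem, treating these coefficients as indeterminates. It follows that the sign of $h$ is determined by the signs of $k$ polynomials, where $k$ depends only on $j$. The same applies to each divisor and radicand in the formula. Hence the condition "$h$ is defined and nonnegative" is a $k$-system.

*Hilbert's cases* are $n=1$, $d=2$, and $(n,d)=(2,4)$. In these cases every nonnegative polynomial is a sum of squares [11]. The closest earlier result to ours is the following, which we shall not use.

THEOREM 2.1. (Scheiderer [19]). *Outside Hilbert's cases, neither $K$ nor $M$ is an affine image of the solution set of a linear matrix inequality.*

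## 3. Removing the auxiliary variables

In this section, a *body* is a closed convex set with nonempty interior, bounded or not. We say that sets $C_j$ *tend to* $C$ if their indicator functions converge to that of $C$ almost everywhere. Recall that the boundary of a convex set has measure zero.

A family of bodies, in spaces of various dimensions, is called *closed* if it contains

- every body which is the preimage of a member under an affine map, and
- every body which is the limit of a sequence of members.

The solution set of a constraint of type (II) is convex and is invariant under translation by a subspace of codimension at most $k+2$. We call any set with these two properties a *cylinder*. A body is *$k$-simple* if it agrees almost everywhere with the set given by finitely many constraints of type (I) and finitely many cylinders. These cylinders need not be definable.

Every sequence of cylinders in $R^N$ has a subsequence which tends to a cylinder, possibly empty. To see this, choose a subsequence along which the subspaces converge and the sets converge in the sense of Painlevé and Kuratowski [17, Chapter 4]. The limit is closed, convex, and invariant under the limit subspace. Points outside it are eventually outside the sets, and by convexity its interior points are eventually inside.

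LEMMA 3.1. *Every $k$-simple body belongs to a closed family all of whose members are $k$-simple.*

PROOF. Fix bounds on the number of constraints and on the degrees. We show that the $k$-simple bodies which obey these bounds form a closed family.

Let members $C_j$ tend to a body $C$. After passing to a subsequence, we may assume that their systems have the same logical form and that the cylinders tend to cylinders. We may also assume that each polynomial either is zero for all $j$, or converges after being scaled to have norm one. In the second case its sign converges off the zero set of the limit, hence almost everywhere. Thus the limit system describes $C$ almost everywhere.

Now let $C$ be a member, let $\Lambda$ be affine, and assume that $\Lambda^{-1}(C)$ is a body. Let $Z$ be the null set on which $C$ differs from the solution set of its system. For $e\in\operatorname{int}C$, put
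$$\Lambda_j=(1-1/j)\Lambda+e/j .$$
By Fubini's theorem, we can choose $e$ so that every $\Lambda_j^{-1}(Z)$ is null. Each $\Lambda_j^{-1}(C)$ contains $\Lambda^{-1}(C)$, and substitution in the system shows that it is a member. Since $C$ is closed, these sets tend to $\Lambda^{-1}(C)$. Hence $\Lambda^{-1}(C)$ is a member too.

The next lemma is the key step. It turns a projection onto a moment set into a limit of affine preimages. The idea of expanding a lifting of $v$ at a generic point comes from Scheiderer [19] and Fawzi [9], who apply it to sums of squares. We use the Taylor polynomial instead to map the moment space back into the lifted set.

LEMMA 3.2. *Let $F\subseteq R^N$ be convex with nonempty interior, and let $\pi$ be affine with $\pi(F)\subseteq M$. Assume that $w$ is a $C^{d+1}$ map from a ball with centre $u_0$ into $F$, and that $\pi(w(u))=v(u)$. Then there are affine maps $\Lambda_t:R^D\to R^N$, polynomial in $t$ and with $\Lambda_0\equiv w(u_0)$, such that*

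(i) *if $m\in\operatorname{int}M$, then $\Lambda_t(m)\in F$ for all small $t>0$;*

(ii) *if $m\notin M$, then $\Lambda_t(m)\notin F$ for all small $t>0$.*

PROOF. Let $W_t$ be the Taylor polynomial of degree $d$, at $u=0$, of the map $u\mapsto w(u_0+t^2u)$. Fix $e\in\operatorname{int}F$, put $\eta=t^{2d+1}$, and define
$$\Lambda_t(m)=(1-\eta)\,m(W_t)+\eta e,$$
where $m$ acts on each coordinate of $W_t$.

Let $m\in\operatorname{int}M$. Then $m$ is a finite convex combination $\sum c_iv(u_i)$, and so
$$m(W_t)=\sum c_iW_t(u_i)=y_t+O(t^{2d+2}),\qquad y_t=\sum c_iw(u_0+t^2u_i)\in F .$$
Thus $\Lambda_t(m)=(1-\eta)y_t+\eta(e+O(t))$, which lies in $F$ for small $t$. This proves (i).

Let $T_t$ be the affine bijection of $R^D$ for which $T_tv(u)=v(u_0+t^2u)$. It maps $M$ onto itself, and the coefficients of its inverse are $O(t^{-2d})$. Since $v$ has degree $d$, we have $\pi(W_t(u))=v(u_0+t^2u)$ exactly. Hence $\pi(m(W_t))=T_tm$, and
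$$T_t^{-1}\pi(\Lambda_t(m))=(1-\eta)m+\eta\,T_t^{-1}\pi(e)=m+O(t).$$
If $\Lambda_t(m)\in F$, the left-hand side lies in $M$. Since $M$ is closed, (ii) follows.

THEOREM 3.3. *Let $\mathcal C$ be a closed family. Assume that there are a definable $C\in\mathcal C$ and an affine map $\pi$ with $K\subseteq\operatorname{cl}\pi(C)\subseteq M$. Then $M\in\mathcal C$.*

PROOF. Choose such a pair with $C\subseteq R^N$ and $N$ as small as possible. Suppose that the linear part of $\pi$ vanishes on a nonzero recession direction $\rho$ of $C$. The sets $C-j\rho$ increase with $j$ and tend to $C'=\operatorname{cl}(C+R\rho)$. Thus $C'$ is a definable member, and its image has the same closure as that of $C$. The section of $C'$ by a hyperplane transversal to $\rho$ is a definable member with the same image as $C'$. This contradicts the choice of $N$.

It follows from [15, Theorem 9.1] that $\pi(C)$ is closed, and so contains $K$. Hence there is a definable map $w:[0,1]^n\to C$ with $\pi(w(u))=v(u)$. It is $C^{d+1}$ on some ball, so Lemma 3.2 applies. For small $t$ the set $\Lambda_t^{-1}(C)$ contains the vertices of a fixed $D$-simplex in $\operatorname{int}M$, and is therefore a member. These members tend to $M$.

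The strength of Theorem 3.3 comes from the variety of the sections of moment sets.

PROPOSITION 3.4. *Every compact semialgebraic body $S$ is the preimage of some $M(n,d)$ under an affine map.*

PROOF. By the finiteness theorem [2, Theorem 2.7.2], $S$ is a finite union of sets $\{x\mid g_{jl}(x)\geq0\text{ for all }l\}$ with polynomial $g_{jl}$. For each $j$, consider the pairs $(x,y)$ with $y_{jl}^2=g_{jl}(x)$ for all $l$, and $y_{il}=0$ for $i\neq j$. The union of these sets is compact and algebraic. Add one more coordinate to $y$, subject to $\|x\|^2+\|y\|^2=c$ for a large constant $c$.

We obtain a set $Y$ of points $\xi=(x,y)$ which is the zero set of a polynomial $q$. It lies on a sphere, projects onto $S$, and is invariant under $y\mapsto-y$.

Let $d\geq2\deg q$ be a positive multiple of 4. We use the variables $u=(\xi,a)$, where $a\in R^{d-1}$. Put
$$X=Y\times\{0,1\}^{d-1},\qquad X'=\{(\xi,a)\in X\mid a\neq\mathbf 1\},$$
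$$Q=q(\xi)^2+\sum(a_i^2-a_i)^2+\Big(\|\xi\|^2-c+\sum(a_i^2-a_i)\Big)^{d/2},$$
where $\mathbf 1=(1,\ldots,1)$. Then $Q$ is nonnegative, its zero set is $X$, and its part of degree $d$ is positive definite.

Let $p$ have degree at most $d$ and be nonnegative on $X$, and let $\delta>0$. Then $p+\delta+tQ$ is nonnegative everywhere for large $t$. Hence, by (2.1),
$$m\in M\ \text{ and }\ m(Q)=0\quad\text{imply}\quad m(p)\geq0 .\tag{3.1}$$

Next consider the mixed difference
$$\Delta_\xi(p)=\sum_{a\in\{0,1\}^{d-1}}(-1)^{d-1-\sum a_i}\,p(\xi,a).$$
It sends $\xi^\alpha a^\beta$ to $\xi^\alpha$ if every $\beta_i\geq1$, and to zero otherwise. Thus $\Delta_\xi(1)=0$, and on polynomials of degree at most $d$ the functional $\Delta_\xi$ is *affine* in $\xi$.

For $\xi\in Y$ we can write $\Delta_\xi=v(\xi,\mathbf 1)-\nu_\xi$, where $\nu_\xi$ lies in a bounded part of the affine hull of $v(X')$. Fix $\mu$ in the relative interior of $\operatorname{conv}v(X')$. For a small $\varepsilon>0$ and all $\xi\in Y$,
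$$\mu+\varepsilon\Delta_\xi=\varepsilon\,v(\xi,\mathbf 1)+(1-\varepsilon)\frac{\mu-\varepsilon\nu_\xi}{1-\varepsilon}\in\operatorname{conv}v(X).$$

Define $\Lambda(x)=\mu+\varepsilon\Delta_{(x,0)}$. If $x\in S$, then $(x,0)$ is the midpoint of two points of $Y$, and so $\Lambda(x)\in\operatorname{conv}v(X)\subseteq M$. In particular, the affine function $x\mapsto\Lambda(x)(Q)$ vanishes on $S$, and therefore everywhere.

Conversely, let $\Lambda(x)\in M$, and let $\ell$ be an affine function which is nonnegative on $S$. The polynomial $p=\ell\,a_1\cdots a_{d-1}$ is nonnegative on $X$ and vanishes on $X'$. Now (3.1) gives $0\leq\Lambda(x)(p)=\varepsilon\ell(x)$. Since $\ell$ was arbitrary, $x\in S$.

The principle stated in Section 1 follows at once.

COROLLARY 3.5. *For every compact semialgebraic body $S$ there is a pair $(n,d)$ with the following property. If $K(n,d)$ is the closure of an affine image of a definable member of a closed family, then $S$ itself belongs to that family.*

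## 4. Sets which are not simple

We now need bodies which are not $k$-simple. The obstruction is classical in real algebraic geometry: a piece of the boundary continues algebraically into the interior. Our sign arguments are elementary forms of the fan criteria described in [1].

Let $C$ be a $k$-simple body. We may take its cylinders to be closed, in which case they contain $C$, and we may discard the zero polynomials. Call a point *regular* if none of the remaining polynomials vanishes there. Near a regular point, each constraint of type (I) has a constant truth value. This gives two rules.

(R1) A regular interior point of $C$ satisfies all constraints of type (I).

(R2) A regular point which satisfies these constraints, and is interior to all the cylinders, belongs to $C$.

We begin with the two smallest cases outside Hilbert's. The first family of forms below contains Robinson's sextic [14]. Nonnegative forms with ten zeros, as in both families, were studied in [5].

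LEMMA 4.1. *Let $(n,d)$ be $(2,6)$ or $(3,4)$. There is a polynomial curve $z(\tau)$ in $M$ which lies on the boundary of $M$ for all $\tau$ near 1, and in the interior for some other $\tau$. Moreover, $z(1)$ annihilates no nonzero nonnegative polynomial of degree at most two.*

PROOF. We regard polynomials as forms of degree $d$ in $n+1$ variables. In each case $z(\tau)$ is a fixed positive multiple of the sum of the evaluations at ten points. By (2.1), it lies in $M$, and it lies on the boundary exactly when some nonzero nonnegative form vanishes at these points. Such a form may be averaged over any finite symmetry group of the configuration.

*The case $(2,6)$.* Use coordinates $(x,y,h)$, with $h$ as the homogenizing variable. Take the multiple $1/8$ and the points
$$(\pm1,\pm1,1),\quad(1,\pm1,0),\quad(0,\pm\tau,1),\quad(\pm\tau,0,1).$$
Let $\tau>0$. A sextic form which is invariant under sign changes and under the exchange of $x$ and $y$ can be written as
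$$A(s,H)+(x^2-y^2)^2\,\ell(s,H),\qquad s=x^2+y^2,\quad H=h^2,$$
with $A$ cubic and $\ell$ linear. For fixed $s$, the quantity $(x^2-y^2)^2$ ranges over $[0,s^2]$. Thus the form is nonnegative if and only if $A$ and $B=A+s^2\ell$ are nonnegative for $s,H\geq0$.

The prescribed zeros say that $A(2,1)=A(2,0)=B(\tau^2,1)=0$. Hence
$$A=\alpha H(s-2H)^2,\qquad B=(s-\tau^2H)^2(\beta s+\gamma H),\qquad\alpha,\beta,\gamma\geq0 .$$
The only remaining condition is that $s^2$ divide $B-A$, that is,
$$4\alpha=\tau^4\gamma,\qquad\tau^2\beta=(2-\tau^2)\gamma .$$
There is a nonzero nonnegative solution if and only if $\tau^2\leq2$.

*The case $(3,4)$.* Use coordinates $(\zeta,h,w)$, with $\zeta$ complex and $h$ as the homogenizing variable. Take the multiple $1/6$ and the points
$$(0,0,1)\qquad\text{and}\qquad(\omega,\,h,\,1+\tau-h^2),\quad\omega^3=1,\quad h\in\{0,1,-1\}.$$
A quartic form which is invariant under $\zeta\mapsto\omega\zeta$ and $\zeta\mapsto\bar\zeta$ can be written as $A(|\zeta|^2,h,w)+\operatorname{Re}(\zeta^3)\,\ell(h,w)$. Restriction to real $\zeta=\rho$ identifies these forms with the ternary quartics $g(\rho,h,w)$ having no term linear in $\rho$. Since $|\operatorname{Re}\zeta^3|\leq|\zeta|^3$, the form is nonnegative if and only if $g$ is.

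Four of the ten points have $\zeta$ real, and no three of these are collinear in the projective plane. The conics through them are spanned by
$$c_1=h^2+\rho w-(1+\tau)\rho^2,\qquad c_2=hw-\tau\rho h .$$
By Hilbert's theorem, the nonnegative ternary quartics vanishing at these four points are the positive semidefinite quadratic forms $\alpha c_1^2+2\beta c_1c_2+\gamma c_2^2$. The coefficient of $\rho$ is
$$2(\alpha-\tau\gamma)h^2w+2\beta(hw^2-\tau h^3).$$
It vanishes exactly when $\beta=0$ and $\alpha=\tau\gamma$. There is a nonzero positive semidefinite solution if and only if $\tau\geq0$.

Finally, let $\tau=1$. In both cases the points with $h\neq0$, scaled so that $h=1$, affinely span $R^n$. The zeros of a nonnegative quadratic form an affine subspace, so the last assertion follows.

PROPOSITION 4.2. *Neither $M(2,6)$ nor $M(3,4)$ is 1-simple.*

PROOF. Assume that $M$ is 1-simple, with closed cylinders $E_i$. We first move the curve of Lemma 4.1 away from their boundaries.

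The affine functions which are bounded below on $E_i$ correspond to polynomials in a space $L_i$ of dimension at most four. Any $j$ linearly independent polynomials have a nonzero generalized Wronskian formed with derivatives of order less than $j$ [4]. Hence there is a point $a\in R^n$ at which no nonzero member of any $L_i$ has a zero Taylor polynomial of degree three. Let $T_\varepsilon$ be the affine automorphism of $M$ with $T_\varepsilon v(u)=v(a+\varepsilon u)$.

We claim that $T_\varepsilon z(1)\in\operatorname{int}E_i$ for all small $\varepsilon>0$. If not, then along a sequence $\varepsilon\to0$ supporting hyperplanes give nonnegative polynomials $p_\varepsilon\in L_i$, of norm one, such that $z(1)$ annihilates $p_\varepsilon(a+\varepsilon u)$. The terms of this polynomial of degree at most three have norm at least $c\varepsilon^3$, with $c>0$ fixed. The other terms are $O(\varepsilon^4)$.

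After normalizing and passing to a limit, we obtain a nonzero nonnegative polynomial of degree at most three which $z(1)$ annihilates. Its degree is then at most two, contrary to Lemma 4.1. This proves the claim. Replacing $z$ by $T_\varepsilon z$, we may assume that $z(\tau)$ is interior to every cylinder for $\tau$ near 1.

Now choose a regular point $e\in\operatorname{int}M$, and put $y(\tau,s)=(1-s)z(\tau)+se$. For each polynomial $p$ of the system, $p(y(\tau,s))$ is not identically zero. Thus
$$p(y(\tau,s))=s^{j}c_p(\tau)+O(s^{j+1}),$$
where $j$ depends on $p$ and $c_p$ is a nonzero polynomial. Choose $\tau'$ with $z(\tau')\in\operatorname{int}M$, and $\tau''$ near 1, so that no $c_p$ vanishes at either.

For small $s>0$, the four points $y(\tau',\pm s)$ and $y(\tau'',\pm s)$ are regular. All but $y(\tau'',-s)$ are interior to $M$, so (R1) applies to those three. Consider a constraint of type (I) and its polynomial $p$.

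- If $j$ is odd, then $p$ has opposite signs at $y(\tau',\pm s)$, and so the constraint accepts both signs.
- If $j$ is even, then $p$ has the same sign at $y(\tau'',\pm s)$.

In either case the constraint holds at $y(\tau'',-s)$. By (R2), this point lies in $M$. But $z(\tau'')$ lies strictly between it and $e$, and is therefore interior to $M$, a contradiction.

For larger $k$ we use a different body, which Proposition 3.4 will transfer to a moment set.

PROPOSITION 4.3. *For every $k$, there is a compact semialgebraic body which is not $k$-simple.*

PROOF. For $x\in R^{k+2}$, let
$$\phi(x)=\|x\|^2+\prod_i\max(x_i,0)^4,\qquad g(x)=\|x\|^2+\prod_ix_i^4 .$$
The function $\phi$ is $C^2$, with Hessian $2I$ at the origin. Hence, for small $\delta>0$,
$$S=\{(x,t)\mid\|x\|\leq\delta,\ \phi(x)\leq t\leq1\}$$
is a compact semialgebraic body in $R^{k+3}$. Assume that it is $k$-simple.

Each cylinder is invariant along some nonzero vector $(a,a_0)$. For small $x$ with positive coordinates, $(x,g(x))$ is a smooth boundary point of $S$. If it is also a boundary point of the cylinder, then the tangent plane of $S$ supports the cylinder, and so $a\cdot\nabla g(x)-a_0=0$. The left-hand side is a nonzero polynomial in $x$.

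For each polynomial $p$ of the system, write
$$p(x,g(x)+s)=s^jc_p(x)+O(s^{j+1}),\qquad c_p\neq0 .$$
Choose positive, rationally independent numbers $\theta_1,\ldots,\theta_{k+2}$. For $\sigma=(\sigma_0,\ldots,\sigma_{k+2})$ in the group $G=\{1,-1\}^{k+3}$, put
$$x^\sigma=(\sigma_i\varepsilon^{\theta_i})_{i\geq1},\qquad y^\sigma=\big(x^\sigma,\ g(x^\sigma)+\sigma_0\eta\big).$$
First fix $\varepsilon>0$ so small that, at every $x^\sigma$, each $c_p$ and each $a\cdot\nabla g-a_0$ has the sign of its unique monomial of least $\theta$-weight. Then take $\eta>0$ small.

All the points $y^\sigma$ are now regular, and the sign of each $p(y^\sigma)$ is a constant times a character of $G$. Let $\sigma^*=(-1,1,\ldots,1)$. The point $y^{\sigma^*}$ is outside $S$ but is interior to every cylinder. All the other points $y^\sigma$ are interior to $S$, because $\phi(x^\sigma)<g(x^\sigma)$ whenever $x^\sigma$ has a negative coordinate.

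By (R2), some constraint of type (I) fails at $y^{\sigma^*}$. It involves at most $k$ characters, and these have a nontrivial common kernel in $G$. Hence the constraint also fails at some other $y^\sigma$, contrary to (R1).

## 5. Duality results

We are now ready to combine the two preceding sections. We say that $(n,d)$ is *$k$-obstructed* if $M(n',d')$ fails to be $k$-simple for some $n'\leq n$ and some even $d'\leq d$.

LEMMA 5.1. *Every pair $(n,d)$ outside Hilbert's cases is 1-obstructed. For every $k$, all pairs with $n$ and $d$ sufficiently large are $k$-obstructed.*

PROOF. The first statement follows from Proposition 4.2. For the second, the body of Proposition 4.3 is an affine preimage of some $M(n',d')$, by Proposition 3.4. By Lemma 3.1, this moment set is not $k$-simple.

THEOREM 5.2. *Let $(n,d)$ be $k$-obstructed. Let $F$ be convex, and let $\pi$ be affine with $\pi(F)\subseteq M$.*

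(i) *If $F$ is the solution set of a $k$-system, then $\operatorname{cl}\pi(F)$ does not contain $K$.*

(ii) *If $F$ is the solution set of an analytic $k$-system, then $\pi(F)$ does not contain $K$.*

PROOF. Deleting coordinates maps $K(n,d)$ onto $K(n',d')$ and maps $M(n,d)$ into $M(n',d')$. We may therefore assume that $M$ itself is not $k$-simple. By restricting the system to the affine hull of $F$, we may also assume that $F$ has nonempty interior.

In case (i), $\operatorname{cl}F$ is a definable $k$-simple body. If $\operatorname{cl}\pi(F)$ contained $K$, then Lemma 3.1 and Theorem 3.3 would make $M$ a $k$-simple body.

In case (ii), assume that $\pi(F)\supseteq K$. The open set $\Omega$ is a countable union of closed balls $B$, and each $F\cap B$ is definable. The definable sets $\{u\mid v(u)\in\pi(F\cap B)\}$ cover the cube, so one of them contains a ball. As in the proof of Theorem 3.3, we obtain a map $w$ to which Lemma 3.2 applies.

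The difference $\Lambda_t(m)-w(u_0)$ is a polynomial in $(t,m)$ which is divisible by $t$, and $w(u_0)\in\Omega$. Hence, for each analytic function $h$ of the system, there are polynomials $c_j$ such that
$$h(\Lambda_t(m))=\sum_jc_j(m)\,t^j$$
for each $m$ and all sufficiently small $t$. If all the $c_j$ are zero, then the sign of this expression is eventually zero. Otherwise, for almost every $m$, it is eventually the sign of $c_j(m)$, where $c_j$ is the first nonzero polynomial in the series.

Thus the preimages under $\Lambda_t$ of each analytic constraint tend to the solution set of a polynomial constraint of type (I). Along a suitable sequence $t\to0$, the preimages of the constraints of type (II) tend to cylinders. Since $\Lambda_t^{-1}(F)$ tends to $M$, it follows that $M$ is $k$-simple, a contradiction.

For 1-systems, this gives a complete classification.

COROLLARY 5.3. *Let $d$ be even. The set $M(n,d)$ is the closure of an affine image of a convex set given by a 1-system if and only if $(n,d)$ is one of Hilbert's cases.*

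PROOF. In Hilbert's cases, (2.1) shows that $M$ is given by the positive semidefiniteness of the quadratic form $q\mapsto m(q^2)$. This is a 1-system. In the other cases, apply Lemma 5.1 and Theorem 5.2.

We can now answer the question of Section 1.

THEOREM 5.4. *Let $(n,d)$ be $k$-obstructed, and let* (D) *be an exact dual of* (P) *with a convex feasible set $F$. Then $F$ is not the solution set of a $k$-system. If the supremum in* (D) *is attained for every $b$, then $F$ is not the solution set of an analytic $k$-system either.*

*In particular, both conclusions hold with $k=1$ for the program in 28 variables with $(n,d)=(2,6)$.*

PROOF. By (2.2), the conjugate of the function $MP$ equals $\frac12\|\lambda\|^2$ on $K$ and $+\infty$ elsewhere. Let $z\in F$. Since $b\cdot\lambda(z)+\Psi(z)\leq MP(b)$ for every $b$, it follows that
$$\lambda(z)\in K\qquad\text{and}\qquad\Psi(z)\leq-\tfrac12\|\lambda(z)\|^2 .$$
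Now let $b\in K$. Then $MP(b)=\frac12\|b\|^2$, and so
$$b\cdot\lambda(z)+\Psi(z)\leq MP(b)-\tfrac12\|b-\lambda(z)\|^2 .$$
Exactness therefore implies that $\operatorname{cl}\lambda(F)=K$, and attainment implies that $\lambda(F)=K$. The result follows from Theorem 5.2.

Note that nothing was assumed about $\Psi$. Note also that, by Example 3 and Lemma 5.1, no fixed number of square roots, absolute values and maxima per constraint yields exact convex duals for all the programs (P).

We conclude this section with the corresponding statement for the cone $\mathcal P(n,d)$ of nonnegative polynomials of degree at most $d$. The infimum of a polynomial $f$ is the supremum of the numbers $\gamma$ with $f-\gamma\in\mathcal P(n,d)$. The usual dual replaces this cone by the sums of squares. The next result shows that, in general, no convex system of polynomial inequalities describes the cone itself.

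COROLLARY 5.5. *For every $k$, there is a pair $(n,d)$ such that $\mathcal P(n,d)$ is not the closure of an affine image of a convex set given by a $k$-system.*

PROOF. Take the set $K$ of a $k$-obstructed pair, translated so that $0$ is an interior point. As in the proof of Proposition 3.4, the polar of $K$ is the projection, under $\xi=(x,y)\mapsto x$, of the compact zero set $Y$ of a nonnegative polynomial $Q$.

Let $n$ be the dimension of $\xi$, let $d\geq\max(2,\deg Q)$ be even, and let $c$ be the maximum of $(1+\|\xi\|^2)^{d/2}$ on $Y$. For $s>0$, put
$$p_{m,s,t}(\xi)=1-m\cdot x+tQ(\xi)+s\big((1+\|\xi\|^2)^{d/2}-c\big).$$
If this polynomial is nonnegative, then $m\cdot x\leq1$ on $Y$, and so $m\in K$. If $m\in\operatorname{int}K$, then for small $s$ and large $t$ the polynomial is positive and its leading form is positive definite. It is then interior to $\mathcal P(n,d)$.

Assume that $\mathcal P(n,d)=\operatorname{cl}\pi(F)$, where $F$ is convex and is given by a $k$-system. Then $\pi(F)$ contains the interior of the cone. The conditions
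$$z\in F,\qquad s>0,\qquad\pi(z)=p_{m,s,t}$$
form a $k$-system in $(z,m,s,t)$ with a convex solution set. Its projection on $m$ lies between $\operatorname{int}K$ and $K$, contrary to Theorem 5.2.

## 6. Computational remarks

For $(n,d)=(2,6)$, the dual of Example 1 has 83 variables, 28 determinant inequalities, and simple bounds. Theorem 5.4 shows that its nonconvexity cannot be removed by adding variables or raising degrees. Among duals of the form (D) with polynomial constraints, one must accept either a nonconvex feasible set, as in the Apex construction, or a duality gap for some $b$, as in a semidefinite relaxation of fixed order. Our results give no estimate of the size of that gap.

Two of our hypotheses cannot be dropped. Since $K$ is semialgebraic, it is described by a single constraint of type (I) with $k$ large enough. Hence the counterexample must depend on $k$. Also, the open set $\operatorname{int}K$ is the solution set of an empty analytic system, and it gives an exact dual in (2.2). Hence attainment is needed in the analytic case.

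Two other restrictions remain. We have treated duals in which $b$ enters only through the objective, and we say nothing about those whose constraints vary with $b$. In addition, (P) has infinitely many constraints, although they are linear and depend polynomially on the index. We do not know whether the same obstruction occurs for a convex primal program given by finitely many polynomial inequalities.
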